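# SHARP AND NEARLY SHARP CONDITIONS FOR THE CONVERGENCE OF NEWTON'S METHOD IN COMPLEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that $T$ is a bounded analytic operator from the sphere $\|y-y_0\|<a$ of one complex Banach space into another. Write $\delta T(y;h)$ for its first variation and $\delta T^{-1}(y;h)$ for the inverse of this variation in $h$. We seek a solution of

$$T(y)=0\tag{1.1}$$

by the iteration

$$y_{i+1}=y_i-\tau_i\,\delta T^{-1}(y_i;T(y_i)),\qquad i=0,1,2,\dots.\tag{1.2}$$

This is Newton's method when every $\tau_i$ equals 1. A step with $\tau_i<1$ is called damped.

Stein [12] proposed to deduce convergence from a bound $M$ for $T$ and a bound $B$ for $\delta T^{-1}(y_0;\cdot)$, with no hypothesis on the second variation. His condition (2.4) requires $BM<a/16$. As printed it cannot be met in a nonzero space, since Cauchy's inequality gives $BM\ge a$. (An erratum appeared in 1962; we have not seen it.) It is therefore natural to ask what such data do imply.

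Let $\eta$ bound the length of the first Newton step, and put $\kappa=BM\eta/a^2$. We prove the following.

- Newton's method converges in every complex Banach space if $\kappa\le0.21$. This is false with $0.24$ in place of $0.21$.
- In Hilbert space $\kappa\le1/4$ suffices, and $1/4$ is best possible.
- If finitely many damped steps are allowed, the data which guarantee convergence in every complex Banach space can be found exactly. In particular, a condition of Stein's form, $BM<(3\sqrt3/4)a$, suffices. With any larger constant (1.1) may have no solution.

The best constant for the undamped method in general Banach spaces is not determined here.

The standard convergence theorems are those of Kantorovich [8], Smale [11] and Wang [13], with refinements such as that of Argyros [1]; see also Bartle [2]. Cauchy's inequalities make them applicable to Stein's data. An example in §5 shows, however, that Kantorovich's condition and its extensions by majorants of the second variation cannot yield more than $\kappa\le1/8$ in general Banach spaces. It also shows that no theorem can pass $3/16$ if it forces $\delta T$ to be invertible at all points nearer to $y_0$ than the solution. We pass both values by estimating $\delta T^{-1}$ in terms of the residual $T(y_i)$, instead of the distance from $y_0$.

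Several tools are borrowed. Lemma 2.1 uses the kernel method for bounded analytic functions, which goes back to Landau (see [9]). The application of the Earle–Hamilton theorem [3] to covering theorems of Landau's type is due to Harris [5] and is developed in [6; 4]; Lemma 2.2 is a variant of that argument. In one variable, Smale [10] studied Newton's method through a branch of the inverse function.

**2. Convergence theorem.** *Let $Y\ne\{0\}$ and $Z$ be complex Banach spaces, and let $T$ map the sphere $S:\|y-y_0\|<a$ of $Y$ into $Z$. Assume that*

(i) *$T$ is bounded and G-differentiable on $S$,*

(ii) *$\delta T(y_0;\cdot)$ is a bijection of $Y$ onto $Z$,*

(iii) *$\mu$ and $\eta$ are positive numbers such that*

$$\|\delta T^{-1}(y_0;T(y))\|\le\mu\quad(y\in S),\qquad\|\delta T^{-1}(y_0;T(y_0))\|\le\eta.$$

*Put $\kappa=\mu\eta/a^2$ and $c=\min(\eta/\mu,1/3)$.*

(A) *If $\kappa\le0.21$, then* (1.1) *has exactly one solution $\bar y$ with $\|\bar y-y_0\|<a^2/(2\mu)$. Newton's method is well defined, and*

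$$\|y_{i+1}-\bar y\|\le\frac{19\mu}{a^2}\|y_i-\bar y\|^2\quad(i\ge0),\qquad\|y_i-\bar y\|\le0.085\,\frac{a^2}{\mu}\,(0.96)^{2^{i-2}}\quad(i\ge2).$$

(B) *If $Y$ is a Hilbert space and $\kappa\le1/4$, there is again exactly one such solution. Newton's method is well defined and converges to it quadratically.*

(C) *If*

$$2\mu\sqrt c\,(1-c)<a,\tag{2.1}$$

*and in particular if $\mu<(3\sqrt3/4)a$, then* (1.1) *has exactly one solution $\bar y$ with $\|\bar y-y_0\|<a\sqrt c$. There are $\tau\in(0,1)$ and $n$, depending only on $\mu/a$ and $\eta/a$, such that* (1.2)*, with $\tau_i=\tau$ for $i<n$ and $\tau_i=1$ for $i\ge n$, is well defined and converges quadratically to $\bar y$.*

(D) *The constant in* (A) *cannot be raised to $0.24$, and that in* (B) *cannot be raised at all. Whenever $2\mu\sqrt c\,(1-c)>a$, some operator on a two-dimensional space satisfies* (i)–(iii) *and has no zero in $S$.*

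One may always take $\mu=BM$.

We begin with a change of scale. By (i), $T$ is analytic [7, §3.17], so the inverse in (iii) is a bounded operator. Put

$$K=\frac\mu a,\qquad v=\frac1K,\qquad F(x)=\frac Ka\,\delta T^{-1}\Big(y_0;T\Big(y_0+\frac aKx\Big)\Big),\qquad p=-F(0).$$

With primes denoting Fréchet derivatives, we have

$$\|F(x)\|\le K^2\quad(\|x\|<K),\qquad F'(0)=I,\qquad\|p\|\le\kappa.$$

Cauchy's inequality gives $K\ge1$, so $0<v\le1$. The iterates $x_i$ for $F$, started at $x_0=0$, correspond to $y_i=y_0+(a^2/\mu)x_i$. Whenever a radius $r$ is under discussion we write

$$u=v^2r^2,\qquad w=(1-u)^3.$$

The proof rests on three lemmas.

LEMMA 2.1. *If $\|x\|\le s$, $\|h\|\le t$ and $s+t<K$, then*

$$\|F(x+h)-F(x)-F'(x)h\|\le\Lambda(s,t)\|h\|^2,\qquad\Lambda(s,t)=\frac1{(1-vs)\sqrt{(1-vs)^2-v^2t^2}}.\tag{2.2}$$

*If $\|x\|\le r<K$, then*

$$\|x-(1-u)p-(1-u)F(x)\|\le r^2,\tag{2.3}$$

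$$\|x-(1-3u)p-wF(x)\|\le r^2(1+u).\tag{2.4}$$

Let $f$ be analytic in the unit disc with values in $Y$, let $\|f\|\le K^2$, and let $0<\rho<1$. For $k=0,1,3$ the residue theorem gives

$$\rho f'(0)+(1-k\rho^2)f(0)-(1-\rho^2)^kf(\rho)=-\frac{\rho^2}{2\pi i}\oint\frac{(1-\rho\zeta)^kf(\zeta)}{\zeta^2(\zeta-\rho)}\,d\zeta.$$

Let the contour tend to the unit circle, on which $|\zeta-\rho|=|1-\rho\zeta|$. The norm of the left side is then at most $K^2\rho^2$ times the mean of $|1-\rho\zeta|^{k-1}$ on that circle. This mean is $1$ for $k=1$ and $1+\rho^2$ for $k=3$. For $k=0$ it is at most $(1-\rho^2)^{-1/2}$, by Schwarz's inequality.

To obtain (2.2), take $k=0$, $f(\zeta)=F(x+\zeta(K-s)h/\|h\|)$ and $\rho=\|h\|/(K-s)$. To obtain (2.3) and (2.4), take $k=1$ and $k=3$, with $f(\zeta)=F(K\zeta x/r)$ and $\rho=vr$.

LEMMA 2.2. *For $0<r\le K/\sqrt3$ define*

$$m_r(z)=r-r^2(1+u)-\|(1-3u)p+wz\|,$$

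$$D_r=\{z\in Y:m_r(z)>0\},\qquad U_r=\{x:\|x\|<r,\ F(x)\in D_r\}.$$

*Then $F$ maps $U_r$ one to one onto $D_r$, with analytic inverse. For $x\in U_r$,*

$$\|F'(x)^{-1}\|\le w\Big(1+\frac{r^2(1+u)}{m_r(F(x))}\Big).\tag{2.5}$$

Fix $z\in D_r$ and put $G(x)=x-w(F(x)-z)$. By (2.4), $\|G(x)\|\le r-m_r(z)$ for $\|x\|<r$. The theorem of Earle and Hamilton [3] states that an analytic map of a bounded domain into itself, whose range is at a positive distance from the complement of the domain, has exactly one fixed point. Thus $F(x)=z$ has exactly one solution $g(z)$ in $\|x\|<r$.

For small $\lambda>0$ the map $G+\lambda(G-g(z))$ also carries this sphere into itself and fixes $g(z)$. Cauchy's inequality, applied to its iterates, shows that the powers of $(1+\lambda)G'(g(z))$ are bounded. Hence $G'(g(z))$ has spectral radius less than 1, and $wF'(g(z))=I-G'(g(z))$ is invertible. By the inverse function theorem and uniqueness, $g$ is analytic and $g'(z)=F'(g(z))^{-1}$.

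Finally, (2.4) shows that $g(z)-(1-3u)p-wz$ has norm at most $r^2(1+u)$ throughout $D_r$. The set $D_r$ contains the open sphere of radius $m_r(z)/w$ about each of its points $z$. Therefore $\|g'(z)-wI\|\le wr^2(1+u)/m_r(z)$, which gives (2.5).

Take $r=1/2$, so that $u=v^2/4$. Then

$$m_{1/2}(z)\ge\tfrac14(1-u)-(1-3u)\kappa-w\|z\|.\tag{2.6}$$

If $\kappa\le1/4$, this gives $m_{1/2}(0)\ge u/2>0$. So $F$ has exactly one zero $\bar x$ in $\|x\|<1/2$, and $F'(\bar x)$ is invertible. This proves the assertions of existence and uniqueness in (A) and (B).

The third lemma collects the arithmetic needed for (A).

LEMMA 2.3. *For $0\le v\le1$ put*

$$\varepsilon_1=0.09\,(1-0.09v^2)^{-1/2},\qquad\varepsilon=0.050625\,(1-0.21v)^{-2},$$

$$A_1=(\varepsilon_1+\varepsilon)^2\Lambda(0.21,\varepsilon_1+\varepsilon),\qquad A_2=4\varepsilon^2\Lambda(0.3+\varepsilon,2\varepsilon),\qquad A_3=\varepsilon\Lambda(0.3+\varepsilon,\varepsilon),$$

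$$R=0.02+0.015v+0.02v^2,\qquad Q=0.08-0.06v+0.3v^2.$$

*Then $\varepsilon_1<0.0944$, $\varepsilon<0.0812$, and*

$$A_1\le R,\qquad(1-v^2/4)^3A_2\le R,\qquad1.08\,A_3\le0.96\,Q.$$

The bounds for $\varepsilon_1$ and $\varepsilon$ follow on setting $v=1$. Each $A_j$ is a power series in $v$ with nonnegative coefficients, convergent at $v=1$. Consequently

$$A_j(v)\le A_j(0)(1-v^2)+A_j'(0)(v-v^2)+A_j(1)v^2.$$

The values required, rounded upward, are as follows.

| $j$ | $A_j(0)$ | $A_j'(0)$ | $A_j(1)$ |
|---|---|---|---|
| 1 | 0.0198 | 0.0143 | 0.0506 |
| 2 | 0.0103 | 0.0159 | 0.0713 |
| 3 | 0.0507 | 0.0568 | 0.2137 |

Thus $A_1\le R$, and

$$A_2\le0.011+0.016v+0.045v^2,\qquad A_3\le0.051+0.057v+0.106v^2.$$

The assertion about $A_2$ follows from $(1-v^2/4)^{-3}\ge1+0.75v^2$ and

$$(1+0.75v^2)R-A_2\ge0.009-0.001v-0.01v^2(1-v)>0.$$

Also

$$0.96\,Q-1.08\,A_3\ge0.02172-0.11916v+0.17352v^2,$$

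and the right side is positive because its discriminant is negative.

We can now prove (A). Since $\kappa\le0.21$, the radius $r=0.3$ gives $m_r(0)\ge0.54u>0$. Hence $\|\bar x\|<0.3$. Every Newton step satisfies

$$x_{i+1}-\bar x=F'(x_i)^{-1}\big[F(\bar x)-F(x_i)-F'(x_i)(\bar x-x_i)\big],\tag{2.7}$$

$$F(x_{i+1})=F(x_{i+1})-F(x_i)-F'(x_i)(x_{i+1}-x_i).\tag{2.8}$$

We estimate both remainders by (2.2). In each application $s+t<0.6<K$.

The first iterate is $x_1=p$, and (2.7) gives $\|x_1-\bar x\|\le0.09\,\Lambda(0,0.3)=\varepsilon_1$.

For the second step, use (2.3) with $r=0.42$, and apply Cauchy's inequality on the sphere of radius $0.21$ about $x_1$. We obtain

$$\|I-(1-0.1764v^2)F'(x_1)\|\le0.84.$$

So $F'(x_1)$ has an inverse of norm at most $6.25\,(1-0.1764v^2)$. Since $\varepsilon_1/(1-0.21v)<0.12$, it follows from (2.7) that

$$\|x_2-\bar x\|\le\frac{1-0.1764v^2}{(1-0.09v^2)(1-0.0144v^2)^{1/2}}\,\varepsilon\le\varepsilon.$$

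Then $\|x_2-x_1\|\le\varepsilon_1+\varepsilon$, and (2.8) gives $\|F(x_2)\|\le A_1\le R$.

For the remaining steps take $r=1/2$, $u=v^2/4$. We show by induction that

$$\|x_i-\bar x\|\le\varepsilon,\qquad w\|F(x_i)\|\le R\qquad(i\ge2).\tag{2.9}$$

The case $i=2$ has just been proved. If (2.9) holds for some $i$, then $\|x_i\|\le0.3+\varepsilon<1/2$, and (2.6) gives

$$4m_{1/2}(F(x_i))\ge0.16+0.38v^2-4R=Q>0.$$

Thus $x_i\in U_{1/2}$, and by (2.5),

$$\|F'(x_i)^{-1}\|\le\frac{w(1+u)(1+Q)}Q\le\frac{(1-u)^2(1.08+1.2u)}Q\le\frac{1.08}Q.$$

So $x_{i+1}$ is defined. By (2.7) and Lemma 2.3,

$$\|x_{i+1}-\bar x\|\le\frac{1.08\,A_3}{Q\,\varepsilon}\|x_i-\bar x\|^2\le\frac{0.96}\varepsilon\|x_i-\bar x\|^2\le\varepsilon.\tag{2.10}$$

Hence $\|x_{i+1}-x_i\|\le2\varepsilon$, and (2.8) gives $w\|F(x_{i+1})\|\le wA_2\le R$. This completes the induction.

Repeated use of (2.10) yields

$$\|x_i-\bar x\|\le(\varepsilon/0.96)(0.96)^{2^{i-2}}\le0.085\,(0.96)^{2^{i-2}}.$$

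The factor $0.96/\varepsilon$ in (2.10) is less than 19. The corresponding factors for $i=0$ and $i=1$ are at most $\Lambda(0,0.3)<2$ and $6.25\,\Lambda(0.21,\varepsilon_1)<11$. Returning to the variable $y$, we have (A).

**3. Hilbert spaces.** For (B) we use Kantorovich's majorant theorem [8, Chapter XVIII, §1], in the following form. Let $\varphi\in C^2[0,1/2]$ satisfy $\varphi(0)\ge\|F(0)\|$ and $\varphi'(0)=-1$, and let $\|F''(x)\|\le\varphi''(r)$ whenever $\|x\|\le r\le1/2$. If $\varphi(1/2)<0$, then Newton's method from $0$ is well defined and converges to a zero of $F$ in $\|x\|<1/2$.

That zero must be $\bar x$. Since $F'(\bar x)$ is invertible, (2.7) makes the convergence quadratic. It remains to construct $\varphi$. Put

$$L(r)=\sup_{\|x\|\le r}\|F''(x)\|,\qquad N(r)=\int_0^rL(s)\,ds,\qquad\varphi(r)=\kappa-r+\int_0^r(r-s)L(s)\,ds.$$

Cauchy's inequalities show that $L$ is continuous on $[0,1/2]$. We claim that, on this interval,

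$$L(r)\le2+v^2\big[9r^2+28r^4-(1-N(r))_+^2\big],\tag{3.1}$$

where $t_+=\max(t,0)$.

By polarization and the parallelogram law, it is enough to estimate $F''(x)(e,e)$ for $\|e\|=1$ and $\|x\|\le r$. Write $x=q+ze$, where $q\perp e$ and $z$ is complex. Put $b^2=K^2-\|q\|^2$ and $\omega=|z|^2/b^2$. Then $\omega\le u$ and $b^2(1-\omega)\ge K^2(1-u)$.

Expand $F(q+b\zeta e)=\sum c_j\zeta^j$ in the unit disc. Parseval's formula gives $\sum\|c_j\|^2\le K^4$. Since $\|F'(q)-I\|\le N(r)$, we also have

$$\|c_1\|^2\ge K^2(1-u)(1-N(r))_+^2.$$

Differentiate the series twice at $\zeta=z/b$, and apply Schwarz's inequality with

$$\sum_{j\ge2}j^2(j-1)^2\omega^{j-2}=\frac{4(1+4\omega+\omega^2)}{(1-\omega)^5}.$$

Writing $W=(1+4u+u^2)^{1/2}(1-u)^{-5/2}$, and noting that $W(1-u)\ge1$, we find

$$\|F''(x)(e,e)\|\le2W\big(1-v^4\|c_1\|^2\big)^{1/2}\le2W-v^2(1-N(r))_+^2.$$

The series for $W^2$ has positive coefficients. Evaluating its tail at $u=1/4$ shows that, for $u\le1/4$,

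$$W^2\le1+9u+36u^2+100u^3+417u^4\le(1+4.5u+14u^2)^2.$$

This proves (3.1).

Next we show that $N(r)<2r$ for $0<r\le1/3$. This holds for small $r$, since $L(0)\le2-v^2$. At a first point of equality, (3.1) would give

$$0\le\int_0^r\big[9s^2+28s^4-(1-2s)^2\big]\,ds.$$

The integral is convex in $r$, vanishes at $0$, and equals $-32/1215$ at $1/3$. It is therefore negative on $(0,1/3]$, a contradiction.

Using (3.1) once more, we conclude that

$$\begin{aligned}\varphi(\tfrac12)&\le\kappa-\tfrac14+v^2\Big[\int_0^{1/2}(\tfrac12-s)(9s^2+28s^4)\,ds-\int_0^{1/3}(\tfrac12-s)(1-2s)^2\,ds\Big]\\&=\kappa-\tfrac14+v^2\Big(\frac{59}{960}-\frac5{81}\Big)<0.\end{aligned}$$

This proves (B).

**4. Damped steps.** Let $Y$ again be arbitrary, and assume (2.1), that is, $2K\sqrt c\,(1-c)<1$. Since $2\sqrt c\,(1-c)\le4/(3\sqrt3)$, this holds whenever $K<3\sqrt3/4$.

Let $U$ and $D$ be the unions of the sets $U_r$ and $D_r$ of Lemma 2.2. If $x\in U_r$ and $x'\in U_{r'}$ have the same image, then $x=x'$, by uniqueness in the larger of the two spheres. Thus $F:U\to D$ has an analytic inverse $g$, and $\|g\|<K/\sqrt3$.

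LEMMA 4.1. *The origin belongs to $D_r$ for $r=K\sqrt c$. Moreover, $D$ contains the $d$-neighborhood of the segment $J$ joining $0$ to $F(0)$, for some $d>0$ depending only on $K$ and $\kappa$.*

For $0\le\sigma\le1$ we have

$$m_r(\sigma F(0))\ge\ell_r(\sigma):=r-r^2(1+u)-|1-3u-\sigma w|\,\kappa.$$

We find, for each $\sigma$, a radius with $\ell_r(\sigma)>0$. Put $\sigma_0=(1-3c)/(1-c)^3$. The definition of $c$ gives $(1-3c)\kappa=(1-3c)K^2c$.

If $\sigma\le\sigma_0$, take $r=K\sqrt c$, so that $u=c$. Then

$$\ell_r(\sigma)\ge K\sqrt c-2K^2c(1-c)>0.$$

The case $\sigma=0$ is the first assertion of the lemma.

If $\sigma_0<\sigma<1$, choose $u\in(0,c)$ with $1-3u=\sigma(1-u)^3$. Then $\ell_r(\sigma)>0$, because

$$r(1+u)\le K\sqrt c\,(1+c)\le2K\sqrt c\,(1-c)<1.$$

If $\sigma=1$, any sufficiently small $r$ will do, since $1-3u-w=O(r^4)$.

The function $\sup_r\ell_r$ is therefore positive and lower semicontinuous on $[0,1]$. Let $d>0$ be its minimum. Each $m_r$ has Lipschitz constant at most 1, and the lemma follows.

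Lemmas 2.2 and 4.1 give the unique zero $\bar x=g(0)$ in $\|x\|<K\sqrt c$. For the iteration we need three facts.

First, put $\beta=2K/d$. By Cauchy's inequality, $\|g'(z)\|\le\beta$ whenever $z$ is within $d/2$ of $J$.

Second, $\Lambda(K/\sqrt3,K/5)<7$. So the remainder in (2.2) is at most $7\|h\|^2$ for $x\in U$ and $\|h\|\le K/5$.

Third, a segment in $\|x\|<K$ which starts in $U$, and is mapped by $F$ into $D$, lies in $U$. Indeed its points in $U$ are exactly those where $g(F(x))=x$, so they form a relatively open and closed set.

Put $\theta=\min\{d/2,\ K/(5\beta),\ 1/(14\beta^2)\}$. Choose $\tau\in(0,1)$, and then $n$, so that

$$\tau\beta K^2\le K/5,\qquad7\tau\beta^2K^4\le\theta/2,\qquad(1-\tau)^n\kappa\le\theta/2.$$

Write $h_i=-F'(x_i)^{-1}F(x_i)$. We claim that

$$x_i\in U,\qquad\|F(x_i)-(1-\tau)^iF(0)\|\le\theta/2\qquad(0\le i\le n).$$

For $i=0$ this holds because $F(0)\in D$. If it holds for some $i<n$, then $\|h_i\|\le\beta K^2$, and for $0\le s\le\tau$,

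$$\|F(x_i+sh_i)-(1-s)(1-\tau)^iF(0)\|\le(1-s)\theta/2+7s^2\beta^2K^4\le\theta/2.$$

By the third fact $x_{i+1}\in U$, and the claim follows. In particular $x_n\in U$ and $\|F(x_n)\|\le\theta$.

Now suppose that $i\ge n$, $x_i\in U$ and $f_i=\|F(x_i)\|\le\theta$. Then $\|h_i\|\le\beta f_i\le K/5$, and for $0\le s\le1$,

$$\|F(x_i+sh_i)\|\le(1-s)f_i+7s^2\beta^2f_i^2\le(1-s/2)f_i.$$

Hence $x_{i+1}\in U$ and $f_{i+1}\le f_i/2$. All the iterates are thus defined, and for $i\ge n$,

$$\|x_i-\bar x\|=\|g(F(x_i))-g(0)\|\le\beta f_i\to0.$$

By (2.7), $\|x_{i+1}-\bar x\|\le7\beta\|x_i-\bar x\|^2$ for $i\ge n$. This proves (C).

**5. Examples.** We prove (D) and then justify the comparison made in §1. Throughout, $Z=Y$, $y_0=0$, and $\delta T(0;\cdot)$ is the identity. Three of the examples have the form

$$T(y)=y-e-P(y),\qquad\|e\|=\eta,\qquad\|P(y)\|\le\|y\|^2,\tag{5.1}$$

with $P$ a homogeneous quadratic polynomial. For these we may take $\mu=a^2+a+\eta$, so that $\kappa\to\eta$ as $a\to\infty$.

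*The constant in* (A). For complex $\xi_1,\xi_2$ we have

$$|\xi_1^2+10\xi_1\xi_2-\xi_2^2|\le\tfrac{13}5(|\xi_1|+|\xi_2|)^2.\tag{5.2}$$

To see this, let $|\xi_1|+|\xi_2|=1$, $s=|\xi_1|-|\xi_2|$ and $t=|\xi_1\xi_2|=(1-s^2)/4$. If $\psi$ is the difference of the arguments, the square of the left side is

$$s^2+104t^2+20st\cos\psi-4t^2\cos^2\psi.$$

When $5|s|\ge2t$, this is at most $(|s|+10t)^2\le(13/5)^2$. Otherwise $|s|<0.1$, and it is at most $26(s^2+4t^2)=6.5(1+s^2)^2<(13/5)^2$.

Give $\mathbb C^3$ the norm $|\xi_1|+|\xi_2|+|\xi_3|$. Put

$$\eta=0.239,\qquad\omega=\frac{5\eta^2}{13-50\eta}=0.2720\ldots,\qquad\gamma=\frac1{\eta+\omega}<2,$$

$$e=(\eta,0,0),\qquad P(y)=\Big(0,\ \tfrac5{13}(\xi_1^2+10\xi_1\xi_2-\xi_2^2),\ \gamma(\xi_1+\xi_2)\xi_3\Big).$$

By (5.2) this is an instance of (5.1), and $\kappa<0.24$ for large $a$. Newton's method gives $y_1=(\eta,0,0)$ and $y_2=(\eta,\omega,0)$. The point $y_2$ is not a solution, and the third row of the Jacobian matrix vanishes there. So $y_3$ is undefined.

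*The constant in* (B). Take $Y=\mathbb C$ and $T(y)=y-\eta-y^2$ with $\eta>1/4$. The iterates are real as long as they are defined, but $T$ has no real zero. Here $\kappa$ can be arbitrarily close to $1/4$.

*Condition* (2.1). By scaling we may assume $a=1$. Give $\mathbb C^2$ the norm whose open unit sphere is the convex balanced set $|\xi_1|^2+|\xi_2|<1$. Put

$$b(\zeta)=-\Big(\frac{\sqrt c-\zeta}{1-\sqrt c\,\zeta}\Big)^2,\qquad\lambda=b'(0)=2\sqrt c\,(1-c).$$

Up to an automorphism of the disc, $b$ is the extremal function of Landau's covering theorem. The Schwarz–Pick inequality $|b'(\zeta)|(1-|\zeta|^2)\le1-|b(\zeta)|^2$ shows that

$$\Phi(\xi_1,\xi_2)=\big(b(\xi_1),\ b'(\xi_1)\xi_2\big)$$

maps the unit sphere into itself. Also $\Phi'(0)=\lambda I$ and $\|\Phi(0)\|=c$.

Suppose that $\lambda\mu>1$, and let $T=\lambda^{-1}\Phi+(0,t)$ with $t>0$ small. Then

$$\|T\|\le\lambda^{-1}+t\le\mu,\qquad\|T(0)\|\le c\lambda^{-1}+t\le c\mu\le\eta,$$

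so (i)–(iii) hold. The first component of $T$ vanishes only when $\xi_1=\sqrt c$, and there the second component equals $t$. Thus $T$ has no zero. This completes the proof of the theorem.

When $\lambda\mu=1$, the same example with $t=0$ has no zero of norm less than $\sqrt c$. So (C) fails in the case of equality as well.

*Comparison with earlier conditions.* Give $\mathbb C^3$ the norm $\max(|\xi_1|+|\xi_2|,|\xi_3|)$, and in (5.1) take

$$e=(0,0,\eta),\qquad P(y)=(0,\ 4\xi_1\xi_2,\ \xi_3^2).$$

The first variation is singular at $(1/4,0,0)$. Its Lipschitz constant is therefore at least 4, even when measured from the origin alone. Kantorovich's condition, or any majorant of the second variation, then requires $\eta\le1/8$.

If $\eta>3/16$, every solution has $|\xi_3|>1/4$, since $\xi_3-\xi_3^2=\eta$. A singular point of $\delta T$ then lies nearer to $y_0$ than any solution. Part (A) nevertheless applies for every $\eta<0.21$, provided that $a$ is large.

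## References

1. I. K. Argyros, *A new approach for finding weaker conditions for the convergence of Newton's method*, Appl. Math. (Warsaw) vol. 32 (2005) pp. 465–475.

2. R. G. Bartle, *Newton's method in Banach spaces*, Proc. Amer. Math. Soc. vol. 6 (1955) pp. 827–831.

3. C. J. Earle and R. S. Hamilton, *A fixed point theorem for holomorphic mappings*, Proc. Sympos. Pure Math. vol. 16 (1970) pp. 61–65.

4. M. Elin, *Non-linear resolvents of holomorphically accretive mappings*, arXiv:2406.02758.

5. L. A. Harris, *On the size of balls covered by analytic transformations*, Monatsh. Math. vol. 83 (1977) pp. 9–23.

6. L. A. Harris, S. Reich and D. Shoikhet, *Dissipative holomorphic functions, Bloch radii, and the Schwarz lemma*, J. Analyse Math. vol. 82 (2000) pp. 221–232.

7. E. Hille and R. S. Phillips, *Functional analysis and semi-groups*, Amer. Math. Soc. Colloquium Publications, vol. 31, rev. ed., 1957.

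8. L. V. Kantorovich and G. P. Akilov, *Functional analysis*, 2d ed., Pergamon, 1982.

9. A. J. Macintyre and W. W. Rogosinski, *Extremum problems in the theory of analytic functions*, Acta Math. vol. 82 (1950) pp. 275–325.

10. S. Smale, *The fundamental theorem of algebra and complexity theory*, Bull. Amer. Math. Soc. N.S. vol. 4 (1981) pp. 1–36.

11. ———, *Newton's method estimates from data at one point*, in The merging of disciplines, Springer, 1986, pp. 185–196.

12. M. L. Stein, *Sufficient conditions for the convergence of Newton's method in complex Banach spaces*, Proc. Amer. Math. Soc. vol. 3 (1952) pp. 858–863; erratum, ibid. vol. 13 (1962) p. 1000.

13. X. Wang, *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comp. vol. 68 (1999) pp. 169–186.
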